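# Near-Optimal First-Order Methods for Extensive-Form Games of Bounded Branching Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates of first-order methods for two-player zero-sum extensive-form games are usually derived from the strong convexity of the dilated entropy function. The best rate obtained in this way can be as large as $M/T$, where $M$ is the maximum $\ell_1$ norm of a strategy and $T$ is the number of gradient evaluations. We replace strong convexity by a coordinatewise bound on the movement of the iterates. Its cost is a logarithmic factor raised to a multiple of the *branching rank* of the strategy space. This rank never exceeds the depth. In limit poker it is at most the number of betting rounds, however many raises are allowed.

For every bilinear problem over treeplexes of bounded rank and arbitrary depth, we obtain the rate $\Gamma\min\{1/T,\ \sqrt{M_{\mathcal X}M_{\mathcal Y}}/T^{3/2}\}$, up to polylogarithmic factors and an inverse-polynomial additive term. Here $M_{\mathcal X},M_{\mathcal Y}$ are the two players' values of $M$, and $\Gamma$ is the range of the bilinear term. It is at most 4 for payoffs in $[-1,1]$, and at most 8 times the mirror prox constant of any norm and distance-generating function. The first rate needs nearly linear work per gradient evaluation, and the second needs polynomial work. We prove a matching lower bound, up to polylogarithmic factors, for deterministic methods on games of rank at most two.

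## 1. INTRODUCTION

A Nash equilibrium of a two-player zero-sum extensive-form game (EFG) with perfect recall is a saddle point of a bilinear function over two *treeplexes*. First-order methods (FOMs) such as mirror prox [Nemirovski 2004] and the excessive gap technique [Nesterov 2005] approach it at rate $O(1/T)$. The constant is governed by the ratio between the width of a distance-generating function (d.g.f.) and its modulus of strong convexity.

The main theorem of Kroer et al. [2015] shows that a suitably weighted dilated entropy has modulus $1/|S|$ in the $\ell_1$ norm, where $|S|$ is the number of information sets. The resulting ratio is $|S|\,d\,2^dM\log m$, where $d$ is the depth, $M$ is the maximum $\ell_1$ norm of a strategy, and $m$ bounds the number of actions. The best ratio now known is $\ln\Pi\le M\ln m$, where $\Pi$ counts reduced pure strategies [Fan et al. 2024]. It is optimal among setups whose dual norm controls all feasible payoff vectors [Soleymani et al. 2026]. It is also at least $M\ln 2$ already for a product of simplices. A better modulus therefore cannot remove the dependence on $M$.

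In this paper we improve the rate by proving a different property. Our main theorem (Theorem 5.2) gives a sequence of entropy steps under which *the movement of every coordinate is bounded by a multiple of the weight that one fixed strategy puts on that coordinate*. The multiple depends on the branching rank $\rho$ of the treeplex, defined in Section 4, and only logarithmically on its dimension $n$.

Suppose that the coefficients of the objective lie in $[-1,1]$. Let $\delta\in(0,1]$ and $L=\ln(4nT/\delta)$. From the main theorem we derive deterministic methods that use at most $3T+1$ gradient evaluations and achieve the saddle-point residual

$$
\epsilon_{\rm sad}\ \le\ \delta+(CL)^{8\rho+1}\,\Gamma\,\min\left\{\frac1T,\ \frac{\sqrt{M_{\mathcal X}M_{\mathcal Y}}}{T^{3/2}}\right\}. \tag{1}
$$

Here $C$ is an absolute constant and $\Gamma$ is the range of the bilinear term (Theorems 5.7 and 6.1). The methods need only the two treeplexes and the gradients.

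For bounded rank, (1) improves the rate $M/T$ by the factor $\max\{M,\sqrt T\}$, up to logarithms. Theorem 7.2 shows that no deterministic method achieves a larger worst-case improvement, again up to logarithms.

Two limitations should be kept in mind. First, the rank can be as large as $\log_2M$, and then (1) is weaker than known bounds. For unrestricted rank we prove only a $T^{-3/2}$ rate with a larger constant. Second, the $T^{-3/2}$ rates save gradient evaluations, and we do not claim that they save running time.

## 2. RELATED WORK

Hoda et al. [2010] introduced treeplexes and dilated d.g.f.s. After Kroer et al. [2015], the $\ell_1$ ratio was lowered to $O(2^dM^2\log m)$ by Kroer et al. [2020] and to $O(M^2\log m)$ by Farina et al. [2021]. The dependence on $\ln\Pi$ was reached through kernelization [Farina et al. 2022], and Fan et al. [2024] recovered it from strong convexity in a treeplex norm.

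Two lines of work go beyond strong convexity on simpler domains. For box-simplex games, area convexity gives a $1/T$ rate with a logarithmic constant, using access to the absolute values of the matrix entries [Sherman 2017; Jambulapati and Tian 2023]. For matrix games, Karmarkar et al. [2026] obtain the rate $\tilde O(T^{-3/2})$, which matches the lower bound of Kornowski and Shamir [2026]. Wu and Fang [2026] study the randomized lower bound. Applied to the normal form of an EFG, the method of Karmarkar et al. already gives the exponent $3/2$, with a constant polynomial in $\ln\Pi$ and vectors of exponential length. What is new in the second term of (1) is the near-optimal constant and the polynomial work.

We borrow several ideas.

- Regularizing toward centers at several time scales adapts the prox multi-point method of Karmarkar et al. [2026]. Charging prediction errors to a weighted Frobenius norm also comes from their work.
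- Slowing down when regret is negative is the idea of cautious optimism [Soleymani et al. 2025].
- We split regret over the tree as in counterfactual regret minimization [Zinkevich et al. 2007; Farina et al. 2019], along a variant of the heavy-path decomposition [Sleator and Tarjan 1983].
- Section 5.4 uses optimistic gradient predictions [Rakhlin and Sridharan 2013].
- Our lower bound spreads the chain construction of Kornowski and Shamir [2026] over many information sets.

## 3. OPTIMIZATION SETUP

The sequence form [von Stengel 1996] expresses equilibrium computation as

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y),\qquad \phi(x,y)=\langle a_1,x\rangle+\langle a_2,y\rangle+\langle x,Ay\rangle ,
$$

where $\mathcal X,\mathcal Y$ are treeplexes. Let $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^n$. Our upper bounds do not require $\phi$ to come from a game. We assume throughout that the entries of $A,a_1,a_2$ lie in $[-1,1]$, and we define

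$$
\Gamma=\max_{x,x'\in\mathcal X,\ y,y'\in\mathcal Y}\langle x-x',A(y-y')\rangle .
$$

An EFG with payoffs in $[-1,1]$ satisfies the assumption and has $\Gamma\le4$.

A *gradient evaluation* at $z=[x;y]$ returns

$$
F(z)=[a_1+Ay;\ -a_2-A^Tx]=F(0)+Jz,\qquad J=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.
$$

The residual of $z$ is $\epsilon_{\rm sad}(z)=\max_{y'}\phi(x,y')-\min_{x'}\phi(x',y)$. For $u=[x';y']$ we have $\langle F(z),z-u\rangle=\phi(x,y')-\phi(x',y)$, which is affine in $z$. Hence

$$
\epsilon_{\rm sad}\Big(\frac1{|I|}\sum_{t\in I}z_t\Big)=\frac1{|I|}\max_{u\in\mathcal Z}\sum_{t\in I}\langle F(z_t),z_t-u\rangle . \tag{2}
$$

We count exact real operations, including $\exp$, $\ln$ and square roots. The letters $C$ and $c$ denote positive absolute constants that may change between statements.

### 3.1. Prox rules

Suppose that a d.g.f. on a set $Q$ has modulus 1 and width $\Omega$. Prox steps of size $1/\lambda$ along vectors $g_t$, started at its minimizer, satisfy

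$$
\sum_t\langle g_t,q_t-u\rangle\le\lambda\Omega-\frac\lambda2\sum_t\|q_t-q_{t-1}\|^2\qquad\text{for all }u\in Q .
$$

Strong convexity thus controls both regret and movement. We build the first kind of control into a definition and then seek the best control of the second kind.

*Definition 3.1.* Fix an integer $N\ge1$ and reals $G\ge1$ and $\delta\in(0,1]$. An input $g_1,g_2,\dots$ is *admissible* if it has at most $N$ terms and $\sum_t\|g_t\|_1\le G$. A *prox rule* on $Q$ is a deterministic procedure that outputs a strictly positive $q_0\in Q$, outputs $q_t\in Q$ after reading $g_t$, and on every admissible input satisfies

$$
\sum_t\langle g_t,q_t-u\rangle\le\delta\qquad\text{for all }u\in Q. \tag{3}
$$

Since the rule is deterministic, $g_t$ may depend on its earlier outputs.

## 4. TREEPLEXES

A treeplex $Q$ is described by a forest of simplices. Simplex $j$ owns a nonempty set $\mathbb I_j$ of indices and has a parent index $p_j$. For a root simplex we put $p_j=\emptyset$ and $q_\emptyset=1$. Then

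$$
Q=\Big\{q\ge0:\ \sum_{i\in\mathbb I_j}q_i=q_{p_j}\text{ for every simplex }j\Big\},\qquad M_Q=\max_{q\in Q}\|q\|_1 .
$$

Let $\mathcal D_i=\{j:p_j=i\}$. An index with $\mathcal D_i=\emptyset$ is a *leaf*. We write $i\preceq a$ if $i=a$ or $i$ is an ancestor of $a$. A vector is *tangent* to $Q$ if it lies in the span of $Q-Q$.

*Definition 4.1.* A *marking* selects one simplex of $\mathcal D_i$ for every non-leaf index $i$. Root simplices are unmarked. The *branching rank* $\rho$ of $Q$ is the minimum, over markings, of the largest number of unmarked simplices on a root-to-leaf path.

This is a Strahler number that counts only branching caused by observations. An optimal marking is found bottom-up, by always marking a child whose subtree has the largest rank. Clearly $\rho\le d$. Also $\rho\le1+\log_2M_Q$: if we mark the child whose subtree has the largest maximum $\ell_1$ norm, that quantity at least halves on entering an unmarked child. The rank of $\mathcal X\times\mathcal Y$ is the larger of the two ranks.

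The rank can be far smaller than the depth. In two-player limit poker, each action is followed by at most one information set of the same player in the same betting round. Mark that information set. Only the player's first decision in each round is then unmarked. So $\rho\le2$ for Leduc hold'em and $\rho\le4$ for limit Texas hold'em, for every deck size and every cap on raises.

Fix an optimal marking. A *block* $B$ consists of an unmarked simplex and all simplices reached from it through marked children only. Let $p_B$ be the parent index of the unmarked simplex. For a distribution $b$ on the leaves in $B$ and an index $i$ in $B$, put $b[i]=\sum_{a\succeq i}b_a$. By the constraints defining $Q$, its points are exactly the vectors

$$
q_i=q_{p_B}\,b^B[i]\qquad(i\text{ in }B), \tag{4}
$$

where the $b^B$ are arbitrary distributions. Every root-to-leaf path meets at most $\rho$ blocks.

## 5. ENTROPY STEPS WITH BOUNDED VARIATION

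*Definition 5.1.* For a finite real sequence $f$ and a finite nonnegative sequence $s$, let

$$
\operatorname{var}(f)=\max_{t_0<\dots<t_k}\Big(\sum_{l=1}^k(f_{t_l}-f_{t_{l-1}})^2\Big)^{1/2},\qquad W(s)=\max_ts_t+\operatorname{var}(\sqrt s)^2 .
$$

The maximum ranges over all subsequences, and $\operatorname{var}$ is a seminorm. We write $q_{\cdot i}$ for the sequence formed by coordinate $i$ of $q_0,q_1,\dots$. Our main result is the following.

**THEOREM 5.2.** *Let $Q\subset\mathbb R^n$ be a treeplex of rank $\rho$. Put $L_0=\ln(4nNG/\delta)$ and $\kappa=(CL_0)^{4\rho}$. There is a prox rule on $Q$, using $O(nL_0)$ operations per step, such that for every admissible input some strictly positive $\bar q\in Q$ satisfies*

$$
W(q_{\cdot i})\le\kappa\,\bar q_i\qquad\text{for every index }i. \tag{5}
$$

*Moreover, $\operatorname{var}(q_{\cdot i})\le C\rho L_0^4$ for every $i$.*

Strong convexity bounds consecutive steps in one norm. Inequality (5) bounds every subsequence in every coordinate, and no norm has to be chosen. The proof is in Section 5.2.

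### 5.1. Preliminaries for the proof of Theorem 5.2

**FACT 5.3.** *For nonnegative sequences $s,s'$:*

1. $W(s+s')\le W(s)+W(s')$;
2. $\operatorname{var}(ss')\le\max s\cdot\operatorname{var}(s')+\max s'\cdot\operatorname{var}(s)$;
3. $W(ss')\le2W(s)W(s')$;
4. $\operatorname{var}(s)\le W(s)$.

PROOF. Item 1 is the reverse triangle inequality for the vectors $(\sqrt{s_t},\sqrt{s'_t})$. Item 2 follows from $s_ts'_t-s_\tau s'_\tau=s_t(s'_t-s'_\tau)+s'_\tau(s_t-s_\tau)$. Applying item 2 to $\sqrt s,\sqrt{s'}$ and squaring gives item 3. Applying it to $\sqrt s,\sqrt s$ gives $\operatorname{var}(s)\le2\sqrt{\max s}\,\operatorname{var}(\sqrt s)\le W(s)$. □

Let $K=1+\lceil\log_2N\rceil$ and $\alpha_k=2^{-k}$ for $0\le k<K$. The next lemma is a discrete form of the classical embedding of a Besov space into the functions of bounded 2-variation.

**LEMMA 5.4.** *Let $f_0,\dots,f_{N'}$ be real numbers, with $N'\le N$. Define moving averages by*

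$$
f^k_0=f_0,\qquad e^k_t=f_t-f^k_{t-1},\qquad f^k_t=f^k_{t-1}+\alpha_ke^k_t,
$$

*and let $E_k=\alpha_k\sum_t(e^k_t)^2$. Then $\operatorname{var}(f)^2\le24K\sum_kE_k$.*

PROOF. For real $a,b$, checking equal and opposite signs gives

$$
\tfrac12(a-b)^2\le\big|\,a|a|-b|b|\,\big|\le|a-b|(|a|+|b|).
$$

The middle expression obeys the triangle inequality. Hence every sequence $h$ satisfies

$$
\operatorname{var}(h)^2\le2\sum_t|h_t-h_{t-1}|\,(|h_t|+|h_{t-1}|).
$$

Take $h=f^k-f^{k+1}$ and $s_t=|e^k_t|+|e^{k+1}_t|$. We have

$$
h_{t-1}=e^{k+1}_t-e^k_t,\qquad h_t=(1-\alpha_{k+1})e^{k+1}_t-(1-\alpha_k)e^k_t .
$$

Thus $|h_{t-1}|,|h_t|\le s_t$ and $|h_t-h_{t-1}|\le\alpha_ks_t$, so

$$
\operatorname{var}(f^k-f^{k+1})^2\le4\alpha_k\sum_ts_t^2\le8E_k+16E_{k+1}.
$$

Since $\alpha_{K-1}\le1/N$, we also have $\operatorname{var}(f^{K-1})\le\alpha_{K-1}\sum_t|e^{K-1}_t|\le\sqrt{E_{K-1}}$. Finally, $f=f^0=f^{K-1}+\sum_{k<K-1}(f^k-f^{k+1})$. The triangle and Cauchy–Schwarz inequalities over these $K$ terms give the claim. □

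**LEMMA 5.5.** *Every treeplex $Q\subset\mathbb R^n$ has a prox rule with $\sum_iW(q_{\cdot i})\le CM_QL_0^4$ on all admissible inputs. If $Q$ is a simplex, each step takes $O(nL_0)$ operations.*

PROOF. Write $M=M_Q$ and $\Theta=KM\ln n+4M$. Let

$$
D(u,v)=\sum_i\big(u_i\ln(u_i/v_i)-u_i+v_i\big).
$$

Squares, roots and logarithms of vectors are taken coordinatewise.

*The rule.* Take any strictly positive $q_0\in Q$. The rule works in phases $\nu=0,1,\dots$, and phase $\nu$ uses the weight $\lambda=2^\nu\delta/\Theta$. It keeps vectors $f^0,\dots,f^{K-1}$, all reset to $n^{-1/2}\mathbf 1$ when a phase starts. A step is

$$
q_t=\operatorname*{argmin}_{q\in Q}\Big\{\langle g_t,q\rangle+\lambda\sum_k\alpha_kD\big(q,(f^k_{t-1})^2\big)\Big\},\qquad f^k_t=(1-\alpha_k)f^k_{t-1}+\alpha_k\sqrt{q_t}.
$$

On a simplex, $q_t$ is proportional to $\exp\big((2\sum_k\alpha_k\ln f^k_{t-1}-g_t/\lambda)/\sum_k\alpha_k\big)$, which gives the operation count. The *energy* of a phase is

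$$
E=\sum_{t\text{ in the phase}}\ \sum_k\alpha_k\big\|\sqrt{q_t}-f^k_{t-1}\big\|_2^2 .
$$

The phase ends as soon as $E\ge2\Theta$. The vectors $\sqrt{q_t}$ and $f^k_{t-1}$ are nonnegative and have squared norm at most $M$. One step therefore adds at most $4M\le\Theta$, and $E\le3\Theta$ always holds.

*Regret.* The point $q_t$ is strictly positive, because the entropy has infinite slope at zero. Its optimality condition and the three-point identity give, for $u\in Q$,

$$
\langle g_t,q_t-u\rangle\le\lambda\sum_k\alpha_k\Big[D\big(u,(f^k_{t-1})^2\big)-D(u,q_t)-D\big(q_t,(f^k_{t-1})^2\big)\Big].
$$

The map $f\mapsto D(u,f^2)$ is convex, so

$$
\alpha_k\Big[D\big(u,(f^k_{t-1})^2\big)-D(u,q_t)\Big]\le D\big(u,(f^k_{t-1})^2\big)-D\big(u,(f^k_t)^2\big).
$$

The inequality $\ln s\ge1-1/s$ gives $D(q,f^2)\ge\|\sqrt q-f\|_2^2$. Also $D(u,\mathbf 1/n)\le M\ln n$, since $u_i\le1\le\|u\|_1$. Summing over phase $\nu$ yields

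$$
\sum_{t\text{ in the phase}}\langle g_t,q_t-u\rangle\le\lambda(\Theta-E).
$$

The right side is at most $-2^\nu\delta$ for a completed phase and at most $2^\nu\delta$ for an unfinished one. Since $2^\nu-\sum_{\nu'<\nu}2^{\nu'}=1$, inequality (3) follows.

The left side is at least $-G$. A completed phase therefore has $2^\nu\delta\le G$, and there are $O(L_0)$ phases.

*Variation.* Let $v_{\nu i}$ be the value of $\operatorname{var}$ on the sequence consisting of $n^{-1/2}$ followed by the values $\sqrt{q_{t,i}}$ of phase $\nu$. Lemma 5.4 gives $\sum_iv_{\nu i}^2\le72K\Theta$. Throughout that phase, $q_{t,i}\le2/n+2v_{\nu i}^2$.

Consider any subsequence of times. Its squared increments of $\sqrt{q_{\cdot i}}$ inside phase $\nu$ sum to at most $v_{\nu i}^2$. Any other squared increment is at most the sum of the values of $q_{\cdot i}$ at its two endpoints. Each phase, and time 0, supplies at most two such endpoints. Adding the maximum of $q_{\cdot i}$, we get

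$$
W(q_{\cdot i})\le3q_{0,i}+\sum_\nu\big(6/n+7v_{\nu i}^2\big).
$$

The sum over $i$ is $O(L_0K\Theta)=O(ML_0^4)$. □

### 5.2. Proof of Theorem 5.2

PROOF. For each block $B$, run the rule of Lemma 5.5 on the simplex of distributions over its leaves, with parameters $(N,nG,\delta/n)$. At step $t$, process the blocks bottom-up. Block $B$ receives the vector

$$
\ell^B_t(a)=\sum_{i\text{ in }B,\ i\preceq a}\Big(g_{t,i}+\sum_{B':\,p_{B'}=i}v^{B'}_t\Big),
$$

answers with $b^B_t$, and sets $v^B_t=\langle\ell^B_t,b^B_t\rangle$. The output $q_t$ is given by (4). Using partial sums within the blocks, a step takes $O(nL_0)$ operations.

By induction, $|v_t^B|$ and $\|\ell^B_t\|_\infty$ are at most the sum of $|g_{t,i}|$ over the indices in or below $B$. So the local inputs are admissible.

*Regret.* Let $u\in Q$ have block distributions $u^B$. By (4),

$$
\sum_Bu_{p_B}\langle\ell^B_t,u^B\rangle=\langle g_t,u\rangle+\sum_{B:\,p_B\ne\emptyset}u_{p_B}v^B_t ,
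$$

and therefore

$$
\sum_Bu_{p_B}\langle\ell^B_t,b^B_t-u^B\rangle=\sum_{B:\,p_B=\emptyset}v^B_t-\langle g_t,u\rangle .
$$

The left side vanishes when $u^B=b^B_t$ for all $B$. Hence the first sum on the right equals $\langle g_t,q_t\rangle$, and the right side equals $\langle g_t,q_t-u\rangle$. Now sum over $t$. There are at most $n$ blocks, and each contributes at most $\delta/n$. This proves (3).

*Variation.* Lemma 5.5 gives $\sum_aW(b^B_{\cdot a})\le P$ for every block, for some $P=O(L_0^4)$ with $P\ge1$. Let $\bar b^B$ be the distribution proportional to $W(b^B_{\cdot a})$, which is strictly positive. Let $\bar q$ be the corresponding point (4).

By Fact 5.3(1), $W(b^B_\cdot[i])\le P\,\bar b^B[i]$. The sequence $q_{\cdot i}$ is a product of at most $\rho$ sequences of this kind, and $\bar q_i$ is the product of the corresponding values of $\bar b$. Fact 5.3(3) gives $W(q_{\cdot i})\le(2P)^\rho\bar q_i$, which is (5). The factors take values in $[0,1]$, so Fact 5.3(2) and (4) give $\operatorname{var}(q_{\cdot i})\le\rho P$. □

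### 5.3. Bounding the bilinear term

The next lemma turns coordinatewise bounds into bounds in terms of $\Gamma$. Its first part is an elementary version, with a logarithmic loss, of Krivine's [1974] lattice form of Grothendieck's inequality.

**LEMMA 5.6.** *Let $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$ be strictly positive.*

*(i) Let the vectors $h_l$ be tangent to $\mathcal X$ and the vectors $k_l$ be tangent to $\mathcal Y$. If $\sum_lh_{l,i}^2\le\bar x_i^2$ and $\sum_lk_{l,j}^2\le\bar y_j^2$ for all $i,j$, then*

$$\sum_l\langle h_l,Ak_l\rangle\le\tfrac12(1+\ln2n)\,\Gamma .$$

*(ii) There is a matrix $\tilde A$ such that $\langle h,\tilde Ak\rangle=\langle h,Ak\rangle$ for all tangent $h,k$, and $\sum_{i,j}\bar x_i\bar y_j\tilde A_{ij}^2\le\Gamma^2$.*

PROOF. (i) Let $h=\sum_l\varepsilon_lh_l$ and $k=\sum_l\varepsilon_lk_l$, where the $\varepsilon_l$ are independent uniform signs. The sum to be bounded equals $\mathbb E\langle h,Ak\rangle$.

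Put $s=\max_i|h_i|/\bar x_i$ and $s'=\max_j|k_j|/\bar y_j$. If both are positive, then $\bar x\pm h/s\in\mathcal X$ and $\bar y\pm k/s'\in\mathcal Y$. In all cases, therefore, $\langle h,Ak\rangle\le ss'\Gamma/4$. Hoeffding's inequality gives $\Pr(s^2>\tau)\le2ne^{-\tau/2}$, so $\mathbb Es^2\le2(1+\ln2n)$. The same holds for $s'$, and Cauchy–Schwarz completes the proof.

(ii) For $i\in\mathbb I_j$ let $\beta_i=\bar x_i/\bar x_{p_j}$. With $\mathbf e_i$ the unit vectors, define bottom-up

$$
s_i=\mathbf e_i+\sum_{j\in\mathcal D_i}\bar s_j,\qquad \bar s_j=\sum_{i\in\mathbb I_j}\beta_is_i,\qquad d_i=s_i-\bar s_j\quad(i\in\mathbb I_j).
$$

For $x\in\mathcal X$, the terms $\bar s_j$ of non-root simplices cancel, leaving $\sum_ix_id_i=x-\sum_{j\text{ root}}\bar s_j$. The left side vanishes at $\bar x$, because $\sum_{i\in\mathbb I_j}\beta_id_i=0$. Hence

$$
x-\bar x=\sum_ix_id_i\quad(x\in\mathcal X),\qquad h=\sum_ih_id_i\quad(h\text{ tangent}).
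$$

At each simplex $j$, independently choose an index $\iota(j)$ with probabilities $\beta$. Let $\xi\in\mathcal X$ be the resulting pure strategy. Then $\xi-\bar x=\sum_j\xi_{p_j}d_{\iota(j)}$.

Of two distinct simplices $j,j'$, one is not an ancestor of the other, say $j$. Then $d_{\iota(j)}$ has mean zero and is independent of $(\xi_{p_j},\xi_{p_{j'}},d_{\iota(j')})$. So the cross terms vanish, and

$$
\mathbb E(\xi-\bar x)(\xi-\bar x)^T=\sum_i\bar x_id_id_i^T .
$$

Construct vectors $d'_j$ and an independent pure strategy $\eta$ for $\mathcal Y$ in the same way. Put $\tilde A_{ij}=\langle d_i,Ad'_j\rangle$. This matrix agrees with $A$ on tangent vectors, and

$$
\sum_{i,j}\bar x_i\bar y_j\tilde A_{ij}^2=\mathbb E\langle\xi-\bar x,A(\eta-\bar y)\rangle^2\le\Gamma^2. \qquad\square
$$

### 5.4. An optimistic algorithm for extensive-form game solving

From here on, $\rho$ is the rank of $\mathcal Z$ and $L=\ln(4nT/\delta)$.

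**THEOREM 5.7.** *For every $T\ge1$ and $\delta\in(0,1]$, a deterministic method with $T$ gradient evaluations and $O(nLT)$ further operations finds $z\in\mathcal Z$ with*

$$
\epsilon_{\rm sad}(z)\le\frac{\delta+(CL)^{8\rho+1}\,\Gamma}{T}.
$$

PROOF. Run the rule of Theorem 5.2 on $\mathcal Z$, and call its outputs $z_t=[x_t;y_t]$. Put $\zeta_0=0$ and $\zeta_t=F(z_t)-F(z_{t-1})$. Send $g_t=F(z_{t-1})+\zeta_{t-1}$ for $t=1,\dots,T$, and return the mean of $z_1,\dots,z_T$. For the analysis only, also send $g_{T+1}=\zeta_T$.

Since $\|F\|_\infty\le n$ on $\mathcal Z$, the input is admissible for $N=T+1$ and $G=3n^2N$. Thus $L_0=O(L)$. Rearranging (3) gives

$$
\sum_{t=1}^T\langle F(z_t),z_t-u\rangle\le\delta+\sum_{t=1}^T\langle\zeta_t,z_t-z_{t+1}\rangle .
$$

The last sum equals

$$
\sum_{t=1}^T\langle x_t-x_{t+1},A(y_t-y_{t-1})\rangle+\sum_{t=1}^T\langle x_t-x_{t-1},A(y_{t+1}-y_t)\rangle .
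$$

By (5) and Fact 5.3(4), $\sum_t(z_{t,i}-z_{t-1,i})^2\le\kappa^2\bar z_i^2$ for some strictly positive $\bar z\in\mathcal Z$. Lemma 5.6(i) bounds each of the two sums by $\frac12\kappa^2(1+\ln2n)\Gamma$. Now apply (2). □

## 6. REUSING GRADIENTS

Because $F$ is affine, it is known on the affine hull $H$ of the points where it has been evaluated. This allows many steps between two evaluations. The bound (5) on all subsequences controls the error made in the meantime.

**THEOREM 6.1.** *Let $T\ge1$ and $\delta\in(0,1]$. Each of the following bounds is achieved by a deterministic method with $3T+1$ gradient evaluations.*

*(a) With a number of further operations polynomial in $n$, $T$ and $1/\delta$,*

$$
\epsilon_{\rm sad}\le\delta+(CL)^{8\rho}\,\Gamma\,\frac{\sqrt{M_{\mathcal X}M_{\mathcal Y}}}{T^{3/2}}.
$$

*(b) For treeplexes of any rank, using exact entropy minimizations over $\mathcal X$ and $\mathcal Y$,*

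$$
\epsilon_{\rm sad}\le\delta+CL^{8}\max_{i,j}|A_{ij}|\,\frac{M_{\mathcal X}M_{\mathcal Y}}{T^{3/2}}.
$$

### 6.1. Preliminaries for the proof of Theorem 6.1

For $w>0$ write $\langle h,k\rangle_w=\sum_ih_ik_i/w_i$, with norm $\|\cdot\|_w$. Bessel's inequality remains true when the weights grow.

**LEMMA 6.2.** *Let $0<w_1\le\dots\le w_T\le\bar w$ coordinatewise. Suppose that $\|r_e\|^2_{w_e}\le\theta$ and $\langle r_e,r_{e'}\rangle_{w_e}=0$ for all $e$ and all $e'<e$. Then every vector $a$ satisfies $\sum_e\langle a,r_e\rangle^2\le\theta\sum_i\bar w_ia_i^2$.*

PROOF. Let $m_0=0$. Let $m_e$ be the minimum of $\sum_iw_{e,i}b_i^2$ over all $b$ such that $\langle b,r_{e'}\rangle=\langle a,r_{e'}\rangle$ for $e'\le e$. These minima are nondecreasing.

Suppose that $r_e\ne0$ and that $b$ attains $m_e$. Define

$$
b'_i=b_i-\frac{\langle a,r_e\rangle}{\|r_e\|_{w_e}^2}\cdot\frac{r_{e,i}}{w_{e,i}} .
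$$

By orthogonality, $b'$ satisfies the first $e-1$ constraints. Hence

$$
m_{e-1}\le\sum_iw_{e,i}(b'_i)^2=m_e-\frac{\langle a,r_e\rangle^2}{\|r_e\|^2_{w_e}}.
$$

So $\langle a,r_e\rangle^2\le\theta(m_e-m_{e-1})$, and this also holds when $r_e=0$. Sum over $e$ and use $m_T\le\sum_i\bar w_ia_i^2$. □

### 6.2. Proof of Theorem 6.1

PROOF. Let $R=\lceil(C_1nT/\delta)^8\rceil$ for a large absolute constant $C_1$. Put $N=T(R+1)$ and $G=5n^2TR$, so that $L_0=O(L)$.

For (a), use the rule of Theorem 5.2 on $\mathcal Z$, with its value of $\kappa$. For (b), use the rule of Lemma 5.5 separately on $\mathcal X$ and $\mathcal Y$, each with tolerance $\delta/2$, and let $\kappa=CL_0^4$.

Let $\mu_i=M_{\mathcal X}$ on the coordinates of $x$ and $\mu_i=M_{\mathcal Y}$ on those of $y$. In both cases, admissible inputs give

$$
\sum_i\frac{W(z_{\cdot i})}{\mu_i}\le2\kappa,\qquad \operatorname{var}(z_{\cdot i})\le CnL_0^4 . \tag{6}
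$$

Define

$$
\operatorname{dist}(z,z')^2=\sum_i\frac{(\sqrt{z_i}-\sqrt{z'_i})^2}{\mu_i},\qquad w_{t,i}=\mu_i\max_{\tau\le t}z_{\tau,i}.
$$

**ALGORITHM 1.** Set $t=0$ and evaluate $F(z_0)$. For each epoch $e=1,\dots,T$:

1. Set $s_e=t$ and $I_e=\emptyset$.
2. While $|I_e|<R$ and $\operatorname{dist}(z_t,z_{s_e})^2\le4\kappa/T$, do the following. Let $\hat z_t$ be the $\|\cdot\|_{w_t}$-projection of $z_t$ onto the current hull $H$. Add $t$ to $I_e$, send $g_{t+1}=F(\hat z_t)$, and increase $t$ by one.
3. Evaluate $F$ at the mean of the points $z_\tau$, $\tau\in I_e$. This determines $\sum_{\tau\in I_e}F(z_\tau)$. Send $g_{t+1}=\sum_{\tau\in I_e}\big(F(z_\tau)-F(\hat z_\tau)\big)$, and increase $t$ by one.
4. Set $s_{e+1}=t$ and evaluate $F(z_t)$.
5. Let $t_e$ maximize $\langle z_\tau-\hat z_\tau,\,F(z_t)-F(\hat z_\tau)\rangle$ over $\tau\in I_e$. Evaluate $F(z_{t_e})$.

Return the mean of the points $z_\tau$ with $\tau\in I=\bigcup_eI_e$.

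Step 2 solves a least-squares problem and needs no evaluation. So there are $3T+1$ evaluations, and in case (a) the remaining work is polynomial. Write $r_\tau=z_\tau-\hat z_\tau$.

*The input is admissible.* For $\tau\in I_e$ we have $z_{s_e}\in H$, so

$$
\|r_\tau\|_{w_\tau}^2\le\|z_\tau-z_{s_e}\|^2_{w_\tau}\le\sum_i\frac{|z_{\tau,i}-z_{s_e,i}|}{\mu_i}\le4 . \tag{7}
$$

Since $\sum_iw_{\tau,i}\le n^2$, this gives $\|r_\tau\|_1\le2n$. Therefore $\|Jr_\tau\|_\infty\le2n$ and $\|F(\hat z_\tau)\|_\infty\le3n$. It follows that $\sum_t\|g_t\|_1\le G$, and at most $N$ vectors are sent.

*Most epochs are full.* By (6), the values of $\operatorname{dist}^2$ across non-overlapping time intervals sum to at most $2\kappa$. An epoch with $|I_e|<R$ contains an interval with $\operatorname{dist}^2>4\kappa/T$. There are fewer than $T/2$ such epochs, so $|I|\ge TR/2$.

*Splitting the error.* The vector sent in step 3 is $\sum_{\tau\in I_e}Jr_\tau$, and the rule answers it with $z_{s_{e+1}}$. Since $F(z_\tau)=F(\hat z_\tau)+Jr_\tau$, inequality (3) rearranges to

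$$
\sum_{\tau\in I}\langle F(z_\tau),z_\tau-u\rangle\le\delta+\sum_{\tau\in I}\langle F(\hat z_\tau),z_\tau-z_{\tau+1}\rangle+\sum_e\sum_{\tau\in I_e}\langle Jr_\tau,z_\tau-z_{s_{e+1}}\rangle . \tag{8}
$$

By Cauchy–Schwarz and (6), the middle term on the right is at most

$$
3n\sqrt{TR}\sum_i\operatorname{var}(z_{\cdot i})\le3Cn^3L_0^4\sqrt{TR}.
$$

For $C_1$ large, the first two terms on the right of (8) therefore total at most $\delta\,TR/2$.

*The last term.* Since $J$ is skew-symmetric,

$$
\langle Jr_\tau,z_\tau-z_{s_{e+1}}\rangle=\langle Jr_\tau,\hat z_\tau-z_{s_{e+1}}\rangle=\langle r_\tau,F(z_{s_{e+1}})-F(\hat z_\tau)\rangle .
$$

This is the quantity maximized in step 5. With $h_e=z_{t_e}-z_{s_{e+1}}$, the last term of (8) is thus at most $R\sum_e|\langle Jr_{t_e},h_e\rangle|$.

Let $\bar w_i=\mu_iW(z_{\cdot i})$, so that $\bar w\ge w_t$ for all $t$. Whenever $w_i\ge\mu_i\max\{z_i,z'_i\}$ for all $i$, we have $\|z-z'\|_w^2\le4\operatorname{dist}(z,z')^2$. The first inequality of (7) and the test in step 2 now give the first bound below. The second holds because the intervals $[t_e,s_{e+1}]$ do not overlap:

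$$
\|r_{t_e}\|^2_{w_{t_e}}\le\frac{16\kappa}T,\qquad\sum_e\|h_e\|^2_{\bar w}\le8\kappa . \tag{9}
$$

For $e'<e$, both $z_{t_{e'}}$ and $\hat z_{t_{e'}}$ lie in $H$ during epoch $e$. Hence $\langle r_{t_e},r_{t_{e'}}\rangle_{w_{t_e}}=0$.

Let $\tilde A$ be any matrix that agrees with $A$ on tangent vectors, and let $\tilde J$ be the corresponding skew matrix. Put

$$
\Phi^2=\sum_{i,j}W(x_{\cdot i})W(y_{\cdot j})\tilde A_{ij}^2 .
$$

Applying Lemma 6.2 to each row of $\tilde J$ gives

$$
\sum_e\sum_i\bar w_i(\tilde Jr_{t_e})_i^2\le\frac{16\kappa}T\sum_{i,j}\bar w_i\bar w_j\tilde J_{ij}^2=\frac{32\kappa}T\,M_{\mathcal X}M_{\mathcal Y}\,\Phi^2 .
$$

The vectors $r_{t_e}$ and $h_e$ are tangent to $\mathcal Z$, so $\langle Jr_{t_e},h_e\rangle=\langle\tilde Jr_{t_e},h_e\rangle$. By Cauchy–Schwarz and (9),

$$
\sum_e|\langle Jr_{t_e},h_e\rangle|\le16\kappa\,\Phi\sqrt{M_{\mathcal X}M_{\mathcal Y}/T}.
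$$

Combining (2), (8) and $|I|\ge TR/2$, we obtain

$$
\epsilon_{\rm sad}\le\delta+32\kappa\,\Phi\,\frac{\sqrt{M_{\mathcal X}M_{\mathcal Y}}}{T^{3/2}}.
$$

In case (a), inequality (5) and Lemma 5.6(ii) provide a matrix $\tilde A$ with $\Phi\le\kappa\Gamma$. In case (b), take $\tilde A=A$. Lemma 5.5 then gives $\Phi\le\kappa\sqrt{M_{\mathcal X}M_{\mathcal Y}}\max_{i,j}|A_{ij}|$. □

## 7. THEORETICAL COMPARISON OF ALGORITHMS

### 7.1. Methods with a fixed distance-generating function

The table lists residuals for EFGs with payoffs in $[-1,1]$, with $M=\max\{M_{\mathcal X},M_{\mathcal Y}\}$. It omits logarithmic factors and the additive $\delta$.

| Analysis | Residual | Treeplexes |
|---|---|---|
| Kroer et al. [2015] | $\lvert S\rvert\,d\,2^dM\max\lvert A_{ij}\rvert/T$ | all |
| Farina et al. [2021] | $M^2\max\lvert A_{ij}\rvert/T$ | all |
| Fan et al. [2024], used in mirror prox | $\ln\Pi/T$, up to $M/T$ | all |
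| Theorem 6.1(b) | $M^2\max\lvert A_{ij}\rvert/T^{3/2}$ | all |
| Theorems 5.7 and 6.1(a) | $\Gamma\min\{1/T,\ M/T^{3/2}\}$ | bounded rank |

The comparison also holds instance by instance. Take any norm on $\mathbb R^n$ and any d.g.f. on $\mathcal Z$ of modulus 1. Let $\Omega$ be the largest Bregman distance from its minimizer, and let $\mathcal L$ be the Lipschitz constant of $F$. Mirror prox guarantees the residual $\Omega\mathcal L/T$.

**PROPOSITION 7.1.** *Every such setup satisfies $\Gamma\le8\Omega\mathcal L$. For every $k$, there is an instance with $\rho=1$, $n=4k$ and $\Gamma=4$ on which every such setup has $\Omega\mathcal L\ge\sqrt k/2$.*

PROOF. The squared diameter of $\mathcal Z$ is at most $8\Omega$. The first claim follows from

$$
\langle x-x',A(y-y')\rangle=\big\langle F([x;y])-F([x;y']),\,[x;y]-[x';y]\big\rangle .
$$

The second claim is the familiar $\ell_\infty$ barrier [Sherman 2017]. Let $\mathcal X$ be a product of $k$ two-point simplices, and let $\mathcal Y$ be one simplex on $k$ pairs of points. Let $\xi_i,\eta_i$ be the differences of the two weights in pair $i$, and let $\phi=\langle\xi,\eta\rangle$. Then $\Gamma=4$.

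Let $h_i,h'_i\in\mathbb R^n$ equal $(\frac12,-\frac12)$ on pair $i$ of $\mathcal X$ and $\mathcal Y$ respectively, and zero elsewhere. Then $1\le\mathcal L\|h_i\|\|h'_i\|$ and $\|h'_i\|^2\le2\Omega$. Start at $\xi=0$ and add $\pm h_1,\dots,\pm h_k$ in turn. By strong convexity, one of the two signs raises the Bregman distance by at least $\|h_i\|^2/2\ge1/(4\Omega\mathcal L^2)$. Hence $\Omega\ge k/(4\Omega\mathcal L^2)$. □

For bounded rank, then, the constant of Theorem 5.7 is within a polylogarithmic factor of that of the best setup for the given instance, and it can be polynomially smaller.

The quantity $\Gamma$ also detects cancellation, which bounds based on payoff magnitudes cannot. Suppose that the players receive independent uniform types $i,j\in\{1,\dots,k\}$ and each chooses a sign. Let the payoff be the product of the signs times entry $(i,j)$ of a Hadamard matrix. Every payoff is $\pm1$, yet $\Gamma\le4/\sqrt k$, because the matrix has spectral norm $\sqrt k$. Adding linear terms does not change $\Gamma$.

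### 7.2. A matching lower bound

**THEOREM 7.2.** *Let $M_1,M_2,T\ge1$ be integers. For every deterministic method making at most $T$ gradient evaluations, there is a perfect-recall zero-sum EFG with payoffs in $[-1,1]$, depth two, $n=O(T^2)$, $M_{\mathcal X}\le M_1+1$ and $M_{\mathcal Y}\le M_2+1$, on which the output satisfies*

$$
\epsilon_{\rm sad}\ge\frac c{\ln2T}\min\left\{\frac1T,\ \frac{\sqrt{M_1M_2}}{T^{3/2}}\right\}.
$$

*This holds even if the method knows everything about the game except its payoffs.*

PROOF. Assume that exactly $T$ evaluations are made. Let $\ell=T+1$ and $m=4\ell$. If $M_1M_2>\ell$, decrease $M_1$ or $M_2$ one unit at a time until $\ell/2\le M_1M_2\le\ell$. It therefore suffices to prove the bound $c\sqrt P/(T^{3/2}\ln2T)$ when $P:=M_1M_2\le\ell$. Let $k=\lceil\ell/P\rceil\le2\ell/P$.

*The game tree.* There are cells $j=0,\dots,P-1$. Cell $j$ lies in row $\lfloor j/M_1\rfloor$ and column $j\bmod M_1$. Player 1 privately picks a row and player 2 privately picks a column. Chance then secretly picks one of three equally likely branches.

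- In branch $o\in\{0,1\}$, let $j$ be the unique cell of the chosen row such that $j+o$ is congruent to the chosen column modulo $M_1$. If $j+o=P$, the payoff is 0. Otherwise player 1 is told $j$, player 2 is told $j+o$, and each privately picks a sign and a coordinate in $\{1,\dots,m\}$. The payoff is 3 times the product of the signs times the selected entry of a matrix $U^{j,j+o}$.
- In the third branch, the payoff is 0 unless the column is 0. In that case player 2 is told cell 0 and picks a sign and a coordinate. The payoff is 3 times the sign times the selected entry of a vector $b$.

A player's cell determines that player's first move, so recall is perfect. We have $M_{\mathcal X}=M_1+1$, $M_{\mathcal Y}=M_2+1$ and $n=O(mP)=O(T^2)$.

Let $\xi_j\in\mathbb R^m$ be the sequence weights of player 1's positive actions in cell $j$ minus those of the negative actions. Define $\eta_j$ likewise for player 2. Then

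$$
\phi=\sum_{j,o}\langle\xi_j,U^{j,j+o}\eta_{j+o}\rangle+\langle b,\eta_0\rangle .
$$

*The payoffs.* For $s=1,\dots,\ell$ let $j(s)=\lfloor(s-1)/k\rfloor$. Given vectors $u_s,v_s\in\mathbb R^m$, write $\xi[s]=\langle u_s,\xi_{j(s)}\rangle$ and $\eta[s]=\langle v_s,\eta_{j(s)}\rangle$. Let $\xi[0]=1/(M_2\sqrt k)$. Choose $U$ and $b$ so that

$$
\phi=\sigma\sum_{s=1}^\ell\eta[s]\big(\xi[s-1]-\xi[s]\big),\qquad\sigma=\frac1{6\Lambda^2\sqrt k},\qquad\Lambda^2=4\ln(4m^3).
$$

This is possible because $j(s)-j(s-1)\in\{0,1\}$.

Treat the output of the method as query number $\ell$. After query $t$, draw $u_t$ uniformly among the vectors of Euclidean norm $\sqrt m$ that are orthogonal to $u_1,\dots,u_{t-1}$ and to the parts $\xi_{j(t)}$ of the first $t$ queries. Then draw $v_t$ in the same way for player 2.

At query $t$ we then have $\xi[s]=\eta[s]=0$ for all $s\ge t$. The gradient there involves only vectors already drawn, so it can be returned consistently. In particular, the output has $\xi[\ell]=0$.

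*The payoffs are bounded.* Each vector is uniform on a sphere in a subspace of dimension at least $m/2$. Conditionally on the past, each of its coordinates $\gamma$ therefore satisfies $\mathbb Ee^{\theta\gamma}\le e^{\theta^2}$ for all real $\theta$. Hence $\Pr(|\gamma|>\Lambda)\le2e^{-\Lambda^2/4}$.

An entry of $U^{j,j}/\sigma$ is a sum of at most $k$ terms $a_sv_{s,i}$. Here $a_s$ is a coordinate of $-u_s$ or of $u_{s-1}-u_s$, so it is fixed before $v_s$ is drawn. With each $a_s$ truncated to $[-2\Lambda,2\Lambda]$, the moment bound shows that the sum exceeds $2\Lambda^2\sqrt k$ in absolute value with probability at most $2e^{-\Lambda^2/4}$.

There are at most $2\ell m+Pm^2\le m^3$ of these events, so with probability at least $1/2$ none occurs. Fix such an outcome. Then no truncation takes place, and the entries of $U^{j,j}$, $U^{j,j+1}$ and $b$ are at most $2\sigma\Lambda^2\sqrt k$, $\sigma\Lambda^2$ and $\sigma\Lambda$ in absolute value, respectively. All are at most $1/3$, so the payoffs lie in $[-1,1]$.

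*The residual.* The vectors $\xi_j=\xi[0]\sum_{s:\,j(s)=j}u_s/m$ satisfy

$$
\|\xi_j\|_1\le\sqrt m\,\|\xi_j\|_2\le\xi[0]\sqrt k=1/M_2 .
$$

They are realized by a strategy $x^*$ that picks the row uniformly and splits any unused weight evenly between opposite signs. This strategy has $\xi[s]=\xi[0]$ for all $s$, so $\phi(x^*,\cdot)=0$.

Likewise, some $y^*$ has $\eta[s]=1/(M_1\sqrt k)$ for all $s$. Against $y^*$ the sum defining $\phi$ telescopes. For the output $[x;y]$ we get

$$
\epsilon_{\rm sad}\ge\phi(x,y^*)-\phi(x^*,y)=\frac\sigma{Pk}\ge\frac{\sqrt P}{6\Lambda^2(2\ell)^{3/2}}. \qquad\square
$$

These games have $\rho\le2$ and $\Gamma\le4$. Take $\delta=T^{-2}$ in (1), and fix any bound of at least two on the rank. For EFGs with payoffs in $[-1,1]$ and $M_{\mathcal X},M_{\mathcal Y}\ge2$, the best worst-case residual of a deterministic method is then $\min\{1/T,\sqrt{M_{\mathcal X}M_{\mathcal Y}}/T^{3/2}\}$, up to factors polylogarithmic in $nT$.

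## 8. CONCLUSIONS

We replaced strong convexity of the dilated entropy by a bound on the variation of each coordinate. On treeplexes of bounded branching rank, whatever their depth, this removes all polynomial dependence on the size of the game from the $1/T$ rate. It also determines the deterministic gradient complexity in terms of $M_{\mathcal X}$, $M_{\mathcal Y}$ and $T$, up to polylogarithmic factors. The optimal rate changes from $1/T$ to order $T^{-3/2}$ at $T\approx M_{\mathcal X}M_{\mathcal Y}$.

Our lower bound does not address the dependence on the rank, and it does not cover randomized methods. We do not know whether the $T^{-3/2}$ rate can be reached with nearly linear work per evaluation. The logarithmic exponents are large, and we have not tested the methods numerically.
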